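# Average-Case Analysis of Greedy Matching on Arbitrary Networks: A Contention Criterion for Beating One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy matching pairs neighboring devices without a central controller, but guarantees only half of the optimal welfare. Gao, Courcoubetis and Duan showed that it does better on average on lines, grids and Erdős–Rényi graphs. We determine when such an improvement exists on arbitrary networks. Weights and tie-breaking may be any symmetric function of i.i.d. user types and i.i.d. link noise, provided that weights are bounded and any two groups of types have some chance of a positive weight. On a subgraph-closed class of networks, the infimum of the average performance ratio equals $1/2$ if and only if two conditions hold. The class must contain regular graphs of arbitrarily large degree. The model must have no *contention*, meaning that in a large, fully connected population almost everyone could simultaneously obtain almost their first choice. This criterion explains why a uniformly random edge order fails to beat $1/2$ while Modified Randomized Greedy and Ranking succeed, although it does not improve their best constants. For continuous i.i.d. weights of finite mean, possibly unbounded, we also characterize the distributions that beat $1/2$ on all graphs.

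## 1 Introduction

Nearby mobile users can exchange data plans, cached files and computing power over device-to-device (D2D) links. A simple way to organize this is to let each user propose to her best available neighbor and to match mutual proposals. The resulting greedy matching always has at least half of the optimal weight.

Gao, Courcoubetis and Duan [1] asked why its average performance is better than this bound. They proved stronger guarantees for i.i.d. edge weights on lines, grids and random graphs. A deployed network, however, need not resemble any of these. Moreover, the weights in their motivating applications come from the users' valuations or caches, so adjacent weights are dependent.

This leaves a basic question: *for which random weights, and on which networks, is the average case better than the worst case?* We answer it for exchangeable weights that are bounded and satisfy a non-degeneracy condition (Assumption 1). The answer uses a number $\gamma\in[0,1/2]$, the *contention index*, which is the smallest average rank of partners achievable when everyone can reach everyone. Our contributions are the following.

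- *An exact criterion:* Under Assumption 1, the average ratio is bounded away from $1/2$ on a subgraph-closed class if and only if $\gamma>0$ or the regular graphs in the class have bounded degree (Theorem 1).

- *Explicit guarantees on every network:* If weights lie in $[\underline w,\bar w]$ with $\underline w>0$, the ratio is at least $\frac12+\frac{\underline w}{\bar w}\frac{\gamma^2}{400}$. The proof uses a new counting argument for odd cycles that does not depend on the form of the random order.

- *Extension to unbounded weights:* Continuous i.i.d. weights of finite mean beat $1/2$ on all graphs exactly when their mean excess over a threshold is at least a fixed fraction of that threshold (Theorem 2). Pareto weights of index 2 guarantee $80\%$.

- *Application to sharing models:* We apply the criterion to trading, caching and two tie-breaking rules for the model of [1].

Section 2 reviews earlier work, and Section 3 gives the model and main theorem. Sections 4 and 5 establish its two directions. Section 6 treats unbounded weights, Section 7 gives applications, and Section 8 concludes. Proofs are in the appendices.

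## 2 Related Work

Two lines of work are closest to ours. The first studies particular networks. Besides [1], it includes analyses of sparse random graphs [2] and regular graphs of large girth [3].

The second studies particular random orders on arbitrary unweighted graphs. Dyer and Frieze [4] showed that a uniformly random edge order has worst-case ratio $1/2$, but does better on sparse classes such as forests and planar graphs. Aronson, Dyer, Frieze and Suen [5] first beat $1/2$ on all graphs, using Modified Randomized Greedy (MRG). Chan, Chen, Wu and Zhao [6] did so for Ranking. Later analyses give $0.531$ for MRG [7] and $0.560$ for Ranking [8]. These constants are much larger than our general bound, but each is derived for a specific form of order. We know of no earlier necessary and sufficient condition on the order.

We use several known ideas. Alternating paths are standard (see [8, Lemma 4.2]), as is resampling one vertex [9]. Our displaced users are the odd-cycle obstruction handled through "victims" in [7], [8], [10]. Attaching leaves to a dense core comes from [4]. The order of the layers in our core was suggested by first-come-first-matched queues [11].

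## 3 System Model and Problem Formulation

### 3.1 System Model

A network is a finite simple graph $G$ with at least one edge. Each user $i$ has a type $x_i$, and each pair has a noise variable $\xi_{ij}=\xi_{ji}$. The types are i.i.d., the noise variables are i.i.d., and the two families are independent.

A *value model* gives each pair a score
$$s_{ij}=s(x_i,x_j,\xi_{ij}),$$
where $s$ is measurable and symmetric in the two types. Scores are real vectors compared lexicographically. The first coordinate is the weight $w_{ij}\ge0$, and any others break ties. We require $\Pr(s_{12}=s_{13})=0$. This rules out atoms, so all scores are almost surely distinct.

This is the general form of a dissociated exchangeable array [12]. It includes ties broken by random IDs or by independent lotteries on links, but not by adversarial IDs. Taking $w\equiv1$ gives unweighted matching under a random order.

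**Assumption 1.** (a) $w_{12}\le\bar w$ for a constant $\bar w$. (b) For all sets of types $S,S'$ of positive probability, $\Pr(x_1\in S,\ x_2\in S',\ w_{12}>0)>0$.

Part (b) holds for all positive weights, and for all i.i.d. weights that are not identically zero.

### 3.2 Preliminaries of Greedy Algorithm

The greedy matching $M(H)$ of a graph $H$ is obtained by scanning its edges in decreasing score and accepting an edge whenever both ends are free. Repeatedly matching mutual proposals, as in [1], gives the same matching.

**Lemma 1.** *For a graph $H$ with distinct scores:*

*(a) $M(H)$ is the unique matching such that every other edge meets a matching edge of higher score.*

*(b) Deleting a free user leaves $M(H)$ unchanged. Deleting both ends of $e\in M(H)$ changes it to $M(H)\setminus\{e\}$.*

*(c) $M(H)\triangle M(H-v)$ is empty or is a single alternating path that starts at $v$ and has decreasing scores.*

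Appendix A recalls the proof.

### 3.3 Problem Statement and Main Result

Let $\hat f$ and $f^\star$ be the weights of the greedy and optimal matchings. As in [1], the average performance ratio is
$$PR(G)=\mathbb E[\hat f]\big/\mathbb E[f^\star]\ \ge\ 1/2 .$$

Put $\bar F_x(s)=\Pr(s_{12}>s\mid x_1=x)$. The *rank* that $i$ gives to $j$ is $q_{ij}=\bar F_{x_i}(s_{ij})$, the probability that $i$ would prefer a fresh user to $j$. Given $x_i$, it is uniform on $[0,1]$, because its $k$th moment is $1/(k+1)$ by symmetry. A higher score never has a larger rank.

A *plan* is a function $h_{12}=h(x_1,x_2,\xi_{12})\ge0$, symmetric in the types, with $\mathbb E[h_{12}\mid x_1]\le1$. It represents a fractional matching of an infinite, fully connected population. The *contention index* is
$$\gamma=1-\sup_{h}\ \mathbb E\big[h_{12}(1-q_{12})\big].$$
Thus $\gamma$ is the infimum of the average rank over plans, with rank 1 charged to unmatched users. The plan $h\equiv1$ shows $\gamma\le1/2$.

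**Theorem 1.** *Let the value model satisfy Assumption 1, and let $\mathcal G$ be a nonempty class of networks closed under taking subgraphs. Then*
$$\inf_{G\in\mathcal G}PR(G)=\tfrac12$$
*if and only if $\gamma=0$ and $\mathcal G$ contains regular graphs of arbitrarily large degree.*

Under Assumption 1, whether greedy beats $1/2$ therefore depends only on the order of the scores. The answer is the same for bipartite networks as for all networks. Some classes of unbounded average degree beat $1/2$ for every such model, since they contain no $r$-regular graph with $r\ge3$ [13].

## 4 Average-Case Analysis of Nearly Worst-Case Networks

### 4.1 Probing the Greedy Matching

Fix a maximum-cardinality matching $M^*$ of $G$, independently of the scores. Let $\nu=|M^*|$, let $V^*$ be its vertex set, and let $u^*$ be the partner of $u$ in $M^*$.

For $t\ge0$, let $G_t$ consist of the edges of weight above $t$. Then $M_t=M(G_t)$ consists of the greedy edges of weight above $t$. With respect to $M_t$, define:

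- $X$, the number of matched users outside $V^*$;
- $B$, the number of edges of $M^*$ with both ends matched;
- $Z$, the number of edges of $M^*$ with both ends free.

Counting matched users gives
$$2|M_t|=\nu+X+B-Z. \tag{1}$$
Set $\delta=\mathbb E[X+B]/\nu$ and $\zeta=\mathbb E[Z]/\nu$.

We draw one extra user, the *probe*, and ask which matched users prefer her to their partners. If $u$ does and $u^*$ is free, we substitute the probe for $u^*$. Either both $u$ and $u^*$ are then matched, which contributes to $\delta$, or an odd cycle displaces $u$.

The key step is that each displacement identifies a distinct user who also prefers the probe, and whom the probe prefers to $u$. Since the same probe is used everywhere, her gains in rank telescope. This bounds the number of displacements.

**Proposition 1.** *For every value model, network and threshold,*
$$\mathbb E\sum_{ij\in M_t}(q_{ij}+q_{ji})\le4(\delta+\sqrt\delta)\,\nu, \tag{2}$$
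$$\gamma\le16\delta+12\sqrt\delta+5\zeta. \tag{3}$$
*If $G$ is bipartite, then $\gamma\le8\delta+5\zeta$.*

See Appendix B. By (2), small $\delta$ forces most greedy edges to have very small rank. A fixed edge rarely has such a rank, so the random matching must be spread over many edges.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that, if $G$ has no $r$-regular subgraph, then $\max\{\delta,\zeta\}\ge c_0/r^2$ for every value model and threshold.*

See Appendix C.

### 4.2 Average Performance Ratio

For weights bounded away from zero, we can take $t=0$, where $\zeta=0$.

**Proposition 3.** *Suppose $0<\underline w\le w_{12}\le\bar w$. Every network satisfies*
$$PR(G)\ge\frac12+\frac{\underline w}{\bar w}\cdot\frac{\gamma^2}{400}.$$
*The factor $\gamma^2/400$ can be replaced by $\gamma/16$ if $G$ is bipartite, and by $c_0/(2r^2)$ if $G$ has no $r$-regular subgraph.*

Small or zero weights require a suitable threshold.

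**Proposition 4.** *Fix a value model satisfying Assumption 1. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that every network with $PR(G)\le\frac12+\varepsilon'$ has a threshold at which $\delta,\zeta\le\varepsilon$.*

Both are proved in Appendix D.

Now suppose $\inf_{\mathcal G}PR=1/2$. Proposition 4 makes $\delta$ and $\zeta$ arbitrarily small within $\mathcal G$. Then (3) gives $\gamma=0$, and Proposition 2 gives regular subgraphs of every degree. This proves the "only if" part of Theorem 1.

## 5 Average-Case Analysis of Models without Contention

When $\gamma=0$, almost everyone could have almost their first choice. Greedy need not find such a matching, even on a complete graph, because early pairs can use up partners that others need. We construct a network that steers it.

### 5.1 Network Construction

Call an edge $ij$ *$\varepsilon$-top* if $q_{ij}\le\varepsilon$ and $q_{ji}\le\varepsilon$.

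**Lemma 2.** *Suppose $\gamma=0$. For all $\varepsilon,\eta\in(0,1)$ there is an integer $d$ with the following property. In any bipartite graph with $m$ users per side, $e$ edges and maximum degree at most $d$, the largest matching of $\varepsilon$-top edges has expected size at least $e/d-\eta m$.*

**Lemma 3.** *Fix $J$ and integers $d_{ab}\ge0$ for $1\le a<b\le J$. As $D\to\infty$, every $D$-regular graph contains disjoint sets $V_1,\dots,V_J$ of a common size $m\ge1$ with the following property. Each pair $V_a,V_b$ is joined by a bipartite subgraph with maximum degree at most $d_{ab}$ and at least $(1-o(1))d_{ab}m$ edges.*

Both lemmas are proved in Appendix E.

Fix integers $N\ge5$ and $L\ge1$, and put $\eta=1/N$. The network has $N$ *core* groups $V_1,\dots,V_N$. Each has $L$ groups of leaves of its own, each joined to it by a matching.

Every two core groups are joined by a *layer*. Order the layers $(a,b)$, $a<b$, lexicographically, and choose their degrees from last to first. For layer $\ell$, set
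$$\varepsilon_\ell=\frac{\eta}{L+\sum_{\ell'>\ell}d_{\ell'}},$$
and take $d_\ell$ from Lemma 2 with parameters $\varepsilon_\ell,\eta$. Lemma 3 supplies this network inside any regular graph of sufficiently large degree, with $m$ users per group and only an $o(1)$ fraction of the edges missing from each layer and each leaf matching.

### 5.2 Average Performance Ratio

The choice of degrees makes users find better offers in groups of smaller index. A counting argument then shows that almost all core users match within the core. The optimum can instead give almost every core user her best leaf.

Let $W(x)$ be the essential supremum of $w_{12}$ given $x_1=x$. Put $W_\infty=\mathbb E[W(x_1)]$ and $W_L=\mathbb E[\max_{2\le j\le L+1}w_{1j}]$.

**Proposition 5.** *If $\gamma=0$ and $w_{12}\le\bar w$, this network satisfies, as $D\to\infty$,*
$$\mathbb E[f^\star]\ge(1-o(1))NmW_L,\qquad \mathbb E[\hat f]\le Nm\Big(\frac{W_\infty}2+\frac{4\bar w}{\sqrt N}\Big).$$

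See Appendix F. Since $W_L\uparrow W_\infty>0$, taking $L$, $N$ and then $D$ large brings the ratio arbitrarily close to $1/2$. This completes the proof of Theorem 1.

## 6 Extension to Unbounded Weights

Boundedness cannot be dropped from Theorem 1, because heavy tails help greedy even without contention. For i.i.d. weights distributed as $w$, define
$$\lambda=\inf_\theta\ \mathbb E[w\mid w>\theta]/\theta ,$$
where $\theta$ ranges over positive numbers with $\Pr(w>\theta)>0$.

**Theorem 2.** *Let the weights be i.i.d. and nonnegative, with a continuous distribution of finite mean. Every network satisfies*
$$PR(G)\ \ge\ \inf_\theta\frac{\mathbb E[w\mid w>\theta]}{\mathbb E[\max\{w,2\theta\}\mid w>\theta]}\ \ge\ \frac{\lambda}{1+\lambda}.$$
*Moreover, $\inf_G PR(G)=1/2$ if and only if $\lambda=1$.*

The proof in Appendix G uses critical values, as in the analysis of greedy auctions [14].

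Exponential weights have $\lambda=1$. For Pareto weights with $\Pr(w>y)=y^{-\alpha}$ for $y\ge1$, where $\alpha>1$, the first bound equals $\alpha/(2\alpha-2+2^{1-\alpha})$. This is $80\%$ at $\alpha=2$.

## 7 Practical Application Aspects

Two observations often decide whether $\gamma$ vanishes. First, if $\bar F_x$ does not depend on $x$, then $q_{12}=q_{21}$. The plans $h=\varepsilon^{-1}\mathbf 1\{q_{12}\le\varepsilon\}$ then give $\gamma=0$. Second, the symmetry of plans gives, for any $\psi\ge0$,
$$\psi(x_1)+\psi(x_2)\ge2-q_{12}-q_{21}\ \text{ a.s.}\quad\Longrightarrow\quad\gamma\ge1-\mathbb E[\psi(x_1)]. \tag{4}$$

### 7.1 Tie-Breaking

Consider the i.i.d. weights of [1], with finitely many values and a positive largest value of probability $p_K$. If ties are broken by independent lotteries on links, then $\gamma=0$ and the infimum over networks is $1/2$.

Suppose instead that users prefer higher IDs, drawn uniformly from $[0,1]$. The score is $(w_{ij},x_i+x_j)$, and $q_{12}\ge p_K(1-x_2)$. Applying (4) with $\psi(x)=1-p_K(1-x)$ gives $\gamma\ge p_K/2$. Greedy now beats $1/2$ on every network by a fixed margin. The case $w\equiv1$ is Ranking.

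MRG has score $(1,\max\{x_i,x_j\},\xi_{ij})$ with uniform types and noise. Here $1-q_{12}\le\max\{x_1,x_2\}$, so $\psi(x)=\max\{\frac12,2x-\frac12\}$ gives $\gamma\ge1/4$. Theorem 1 thus contains the qualitative conclusions of [4], [5] and [6].

### 7.2 Resource Trading

Let types be valuations with a bounded continuous distribution. A unit moves to the user who values it more, so $w_{ij}=|x_i-x_j|$.

Write $U_i$ for the quantile of $x_i$. If $x_1<x_2$, then $q_{12}\ge1-U_2$ and $q_{21}\ge U_1$. Taking $\psi=\frac12+|U-\frac12|$ in (4) gives $\gamma\ge1/4$. For every such distribution, greedy beats $1/2$ uniformly over all networks.

### 7.3 D2D Caching

Each user caches file $f$ of a finite library independently with probability $p_f\in(0,1)$. Let $F_i$ be her cache, let $w_{ij}=1+|F_i\triangle F_j|$, and break ties by link lotteries. The base value 1 ensures Assumption 1(b).

If all $p_f=1/2$, the first observation gives $\gamma=0$. Otherwise some cache has probability $a$ and its complement has probability $b$, with $0<b<a$. In any plan, a mass of at least $a-b$ of users holding that cache is not matched to its complement. These users have rank at least $b$, so $\gamma\ge b(a-b)>0$. Greedy therefore beats $1/2$ uniformly over networks exactly when some $p_f\ne1/2$.

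## 8 Conclusions

Under Assumption 1, greedy matching beats its worst-case ratio on a subgraph-closed class for exactly two reasons: users compete for partners, or the class excludes regular graphs of large degree. For unbounded i.i.d. weights, heavy tails provide a further reason.

Our general margins are small, and we do not know whether $\gamma^2$ can be replaced by $\gamma$ on non-bipartite networks. We also leave open the criterion when Assumption 1(b) fails, and for unbounded weights that depend on types.

## Appendix A: Proof of Lemma 1

A matching has the property in (a) exactly when each edge belongs to it if and only if no adjacent edge of higher score does. Induction in decreasing score proves (a). The property survives both deletions in (b).

For (c), take an edge $e$ of the symmetric difference that does not contain $v$. It is present in both graphs. By (a), it meets a higher-scoring edge of the matching that omits it, and that edge also lies in the symmetric difference. Hence only an edge at $v$ can have locally maximal score there. There is at most one such edge. Since the components are alternating paths or cycles, (c) follows. ∎

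## Appendix B: Proof of Proposition 1

Write $M=M_t$. Draw a probe, numbered 0, with a fresh type $x_0$ and fresh noise variables $\xi_{0j}$.

For $v\in V^*$, let $G_t^v$ be the thresholded graph obtained when each edge $vj$ of $G$ receives score $s_{0j}$. Put $M^v=M(G_t^v)$, which has the same law as $M$. Let $B'$ count the users $v\in V^*$ such that both $v$ and $v^*$ are matched in $M^v$. Then $\mathbb EB'=2\mathbb EB$.

Let $A$ be the set of users $i$ who have a partner $j$ in $M$ with $s_{0i}>s_{ij}$. The left side of (2) equals $\mathbb E|A|$.

Call $u\in V^*$ *displaced* if, with $v=u^*$,

- $u$ is matched and $v$ is free in $M$, and
- $u$ is free and $v$ is matched in $M^v$.

For such $u$, let $\phi(u)$ be the partner of $v$ in $M^v$.

**Step 1: $\phi$ is an injection from the displaced users into $A$.**

Since $v$ is free in $M$, we have $M=M(G_t-v)=M(G_t^v-v)$. By Lemma 1(c), $M\triangle M^v$ is a path from $v$ with decreasing scores. Its other end is $u$, so
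$$V(M^v)=(V(M)\cup\{v\})\setminus\{u\}.$$
The user $z=\phi(u)$ is interior to the path. Her edge in $M$ therefore has score below $s_{0z}$, and $z\in A$.

Suppose $\phi(u')=z$ for another displaced user $u'$, and put $v'=u'^*$. By the displayed identity, $v'$ is free in $M^v$, and likewise $v$ is free in $M^{v'}$. Lemma 1(b) gives
$$M^v\setminus\{vz\}=M(G_t-\{v,v',z\})=M^{v'}\setminus\{v'z\}.$$
The two sides cover $V(M)\setminus\{u,z\}$ and $V(M)\setminus\{u',z\}$. Hence $u=u'$, a contradiction.

The path from $v$ to $u$ has even length and closes to an odd cycle with $uv$. So a bipartite network has no displaced users.

**Step 2: Users of $A$ who are not displaced.**

Let $A'$ be the set of displaced users in $A$, and put $T=|A\setminus A'|$.

Suppose $u\in A\cap V^*$ and $v=u^*$ is free in $M$. The edge $uv$ is present in $G_t^v$, because its score $s_{0u}$ exceeds that of $u$'s edge in $M$. If $v$ were free in $M^v$, then $M^v=M$, and $uv$ would violate Lemma 1(a). So $v$ is matched in $M^v$, and either $u$ is displaced or $v$ is counted by $B'$. Consequently,
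$$T\le X+2B+B',\qquad \mathbb ET\le\mathbb EX+4\mathbb EB\le4\delta\nu. \tag{5}$$

**Step 3: Users of $A$ who are displaced.**

For $u\in A'$, Lemma 1(a) applied to $uv$ in $G_t^v$ gives $s_{0\phi(u)}>s_{0u}$. Thus $Y_u=q_{0u}-q_{0\phi(u)}\ge0$. Set $Y_u=0$ for $u\notin A'$. Terms belonging to both $A'$ and $\phi(A')$ cancel, so Step 1 gives
$$\sum_uY_u\le|A'\setminus\phi(A')|=|\phi(A')\setminus A'|\le T. \tag{6}$$

Fix $u\in V^*$ and $v=u^*$. Let $b_u$ be the rank that the probe gives to the partner of $v$ in $M(G_t^v-u)$, with $b_u=1$ if there is none. On the event $u\in A'$, Lemma 1(b) gives $q_{0\phi(u)}=b_u$.

The variable $b_u$ does not involve $x_u$ or $\xi_{0u}$. Given all other variables, $q_{0u}$ is uniform. Hence $\Pr(u\in A',\,Y_u\le y)\le y$ for all $y\ge0$. With $p_u=\Pr(u\in A')$,
$$\mathbb EY_u\ge\int_0^{p_u}(p_u-y)\,dy=p_u^2/2.$$
By Cauchy–Schwarz, (5) and (6),
$$\mathbb E|A'|=\sum_{u\in V^*}p_u\le\sqrt{2\nu\cdot2\mathbb ET}\le4\nu\sqrt\delta .$$
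Adding (5) proves (2).

**Step 4: Matched users have nearly the population's type distribution.**

Let $R$ count the users $v\in V^*$ who are free in $M$ and matched in $M^v$. For such $v$, the user $v^*$ is free in $M$, or matched in $M^v$, or displaced. Step 1 gives
$$\mathbb ER\le2\mathbb EZ+2\mathbb EB+\mathbb E|A|. \tag{7}$$
The last term can be omitted if $G$ is bipartite.

Define
$$g(x)=\sum_{v\in V^*}\Pr(v\in V(M)\mid x_v=x),\qquad \bar g=\mathbb E[g(x_1)]\ge(1-\zeta)\nu.$$
We have $R\ge0$ and $R\ge\sum_{v\in V^*}\big(\mathbf 1\{v\in V(M^v)\}-\mathbf 1\{v\in V(M)\}\big)$. Conditioning on $x_0$ yields
$$\mathbb E\,(g(x_0)-\bar g)^+\le\mathbb ER. \tag{8}$$

**Step 5: Constructing a plan.**

If $\bar g=0$, then $\zeta=1$ and the bounds on $\gamma$ are trivial. Otherwise, summing over ordered pairs of neighbors in $V^*$, put
$$\tilde h(x,y,\xi)=\sum_{(i,j)}\Pr(ij\in M\mid x_i=x,\ x_j=y,\ \xi_{ij}=\xi).$$
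This function is symmetric and satisfies
$$\mathbb E[\tilde h_{12}\mid x_1]\le g(x_1),\qquad \mathbb E[\tilde h_{12}]\ge\bar g-\mathbb EX,\qquad \mathbb E[\tilde h_{12}q_{12}]\le\mathbb E|A|.$$
Therefore $h=\tilde h/\max\{\bar g,g(x),g(y)\}$ is a plan. Also,
$$0\le\tilde h-\bar gh\le\tilde h\,\big[(1-\bar g/g(x))^++(1-\bar g/g(y))^+\big],$$
where a term with $g=0$ is read as zero. By (8), the right side has expectation at most $2\mathbb ER$. Hence
$$\bar g(1-\gamma)\ge\bar g\,\mathbb E[h_{12}(1-q_{12})]\ge\bar g-\mathbb EX-\mathbb E|A|-2\mathbb ER.$$
Using (2) and (7), we obtain $\gamma(1-\zeta)\le16\delta+12\sqrt\delta+4\zeta$, which implies (3).

If $G$ is bipartite, then $|A|=T$. The same inequality gives $\gamma\bar g\le2\mathbb EX+8\mathbb EB+4\mathbb EZ$, so $\gamma\le8\delta+5\zeta$. ∎

## Appendix C: Proof of Proposition 2

We use [15, Theorem 1.13]: for each $K\ge1$ there is $c(K)>0$ such that every graph with average degree $d$ and maximum degree at most $Kd$ has an $r$-regular subgraph for all $r\le c(K)d$.

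Let $k=\lceil8r/c(8)\rceil$, and suppose $\delta,\zeta\le(40k)^{-2}$. For each edge $ij$ inside $V^*$, put
$$y_{ij}=\Pr(ij\in M_t,\ q_{ij}\le1/k,\ q_{ji}\le1/k).$$
Then $y_{ij}\le1/k$ and $\sum_jy_{ij}\le1$. By (1), (2) and Markov's inequality,
$$\sum_{ij}y_{ij}\ge\mathbb E|M_t|-\mathbb EX-4k(\delta+\sqrt\delta)\nu\ge\nu/4.$$

Choose a bipartition of $V^*$ whose crossing edges carry at least half of this sum. On those edges, $ky$ has entries in $[0,1]$, vertex sums at most $k$, and total at least $k\nu/8$. The corresponding bipartite polytope is integral. So there is a subgraph on $2\nu$ vertices with maximum degree at most $k$ and average degree at least $k/8$.

The cited theorem gives an $r$-regular subgraph. Since $k=O(r)$, the proposition follows. ∎

## Appendix D: Proofs of Propositions 3 and 4

Let $\nu(G_t)$ be the matching number of $G_t$, and put $\Delta_t=2|M_t|-\nu(G_t)$. Maximality of $M_t$ gives $\Delta_t\ge0$. We have $\hat f=\int_0^\infty|M_t|\,dt$ and $f^\star\le\int_0^\infty\nu(G_t)\,dt$. Hence
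$$\int_0^\infty\mathbb E\Delta_t\,dt\le\mathbb E[2\hat f-f^\star]\le(2PR(G)-1)\,\bar w\nu. \tag{9}$$

**Proposition 3.** For $t<\underline w$, we have $G_t=G$ and $Z=0$, so $\mathbb E\Delta_t=\delta\nu$ by (1). Then (9) gives
$$PR(G)\ge\frac12+\frac{\underline w\,\delta}{2\bar w}.$$
If $\delta<\gamma^2/200$, the right side of (3) is less than $0.08\gamma+0.85\gamma$, which is impossible. This proves the first bound. The other two follow from $\delta\ge\gamma/8$ and $\delta\ge c_0/r^2$. ∎

**Proposition 4.** We first show that, for each $\theta>0$, there is $\kappa>0$ such that
$$\mathbb E\big[\alpha(x_1)\beta(x_2)\mathbf 1\{w_{12}>\kappa\}\big]\ge\kappa \tag{10}$$
for all $[0,1]$-valued functions $\alpha,\beta$ with means at least $\theta$.

Otherwise, take counterexamples $\alpha_n,\beta_n$ for $\kappa=1/n$, and pass to weak $L^2$ limits $\alpha,\beta$. These are nonnegative and have means at least $\theta$. For fixed $\tau>0$, the kernel $\Pr(w_{12}>\tau\mid x_1,x_2)$ defines a compact operator on $L^2$. It follows that $\mathbb E[\alpha(x_1)\beta(x_2)\mathbf 1\{w_{12}>\tau\}]=0$. Letting $\tau\downarrow0$ contradicts Assumption 1(b).

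By (9), there is $t\in(0,\kappa)$ with
$$\mathbb E\Delta_t/\nu\le(2PR(G)-1)\,\bar w/\kappa. \tag{11}$$

Call an edge of $M_t$ *closed* if neither end has a free neighbor in $G_t$. Assign $1/2$ to the ends of closed edges, 1 to other matched users, and 0 to free users. This is a fractional vertex cover of $G_t$. Therefore at most $\Delta_t$ edges are closed.

Fix $uv\in M^*$, and condition on all variables involving neither $u$ nor $v$. Let $E_u$ be the event that $u$ is free in $M(G_t-v)$, and define $E_v$ symmetrically. Conditionally, these events depend on disjoint sets of variables, and neither depends on $\xi_{uv}$. Put $\alpha(x)=\Pr(E_u\mid x_u=x)$ and $\beta(x)=\Pr(E_v\mid x_v=x)$.

If $u$ and $v$ are both free in $M_t$, then $E_u\cap E_v$ holds by Lemma 1(b). If $E_u\cap E_v$ holds and $w_{uv}>t$, every other edge of $G_t$ at $u$ or $v$ meets a higher-scoring edge of $M(G_t-\{u,v\})$. Lemma 1(a) then gives $M_t=M(G_t-\{u,v\})\cup\{uv\}$, and $uv$ is closed.

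If $\alpha$ or $\beta$ has mean below $\theta$, both users are free with conditional probability at most $\theta$. Otherwise, by (10), $uv$ is closed with conditional probability at least $\kappa$. Averaging and summing over $M^*$, and then using (1), gives
$$\zeta\le\theta+\frac{\mathbb E\Delta_t}{\kappa\nu},\qquad \delta\le\zeta+\frac{\mathbb E\Delta_t}{\nu}.$$
Take $\theta=\varepsilon/2$. By (11), a sufficiently small $\varepsilon'$ makes both bounds at most $\varepsilon$. ∎

## Appendix E: Proofs of Lemmas 2 and 3

**Lemma 2.** For any $\sigma>0$, there is a plan with $\mathbb E[h_{12}(1-q_{12})]\ge1-\sigma$. It has $\mathbb E[h_{12}]\ge1-\sigma$ and $\mathbb E[h_{12}q_{12}]=\mathbb E[h_{12}q_{21}]\le\sigma$. Restricting it to $\varepsilon$-top pairs loses at most $2\sigma/\varepsilon$.

Taking $\sigma$ small and truncating, we obtain a plan bounded by some constant $C$, supported on $\varepsilon$-top pairs, with $\mathbb E[h_{12}]\ge1-\eta/2$.

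Give each edge the value $h_{ij}/d$. Since $e\le dm$, the expected total is at least $e/d-\eta m/2$. Given $x_i$, the load at user $i$ is a sum of independent terms, with mean at most 1 and variance at most $C/d$. Its expected excess over 1 is at most $\sqrt{C/d}$.

Lowering edge values to remove all excesses loses at most $2m\sqrt{C/d}$ in expectation. This is at most $\eta m/2$ when $d\ge16C/\eta^2$. What remains is a fractional matching on $\varepsilon$-top edges, and bipartiteness gives an integral one at least as large. ∎

**Lemma 3.** Color the $n>D$ vertices independently and uniformly with $J$ colors. By Chebyshev's inequality, a given vertex has $(1\pm D^{-1/4})D/J$ neighbors of each color, except with probability $O(D^{-1/2})$. So some coloring has $o(n)$ exceptional vertices and all classes of size $(1+o(1))n/J$.

Delete the exceptional vertices and $o(n)$ more, leaving classes of equal size $m$. This removes $o(nD)$ edges. Between any two classes there remain at least $(1-o(1))mD/J$ edges, with maximum degree at most $(1+o(1))D/J$. By König's edge-coloring theorem, they split into at most that many matchings. Keep the $d_{ab}$ largest. ∎

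## Appendix F: Proof of Proposition 5

All but $o(m)$ core users have $L$ private leaves. Matching each of them to her best leaf proves the bound on $\mathbb E[f^\star]$.

Let $\mu_{ab}=\mu_{ba}$ be the expected number of greedy edges between core groups $V_a$ and $V_b$, divided by $m$. Set $\mu_{aa}=0$. Then $\mu_b=\sum_a\mu_{ab}\le1$ is the expected fraction of $V_b$ matched within the core.

Fix a layer $\ell=(a,b)$. Call a user of $V_a\cup V_b$ *spoiled* if she gives rank at most $\varepsilon_\ell$ to a leaf or to a neighbor in a later layer. By the choice of $\varepsilon_\ell$, this has probability at most $\eta$.

Take the matching of $\varepsilon_\ell$-top edges supplied by Lemma 2, and discard edges with a spoiled end. For large $D$, its expected remaining size is at least $(1-4\eta)m$.

By Lemma 1(a), each remaining edge has an end whose greedy edge has at least the same score. That end gives her partner rank at most $\varepsilon_\ell$. Since she is not spoiled, she is matched in layer $\ell$ or an earlier layer.

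The layers at $V_a$ occur in increasing order of the other group's index, and likewise at $V_b$. Therefore
$$\sum_{b'\le b}\mu_{ab'}+\sum_{a'\le a}\mu_{ba'}\ge1-4\eta .$$
Summing over all layers gives
$$\sum_{b=1}^N(N+1-b)\mu_b\ge(1-4\eta)\binom N2 .$$
As $\eta=1/N$, it follows that
$$\sum_{b=1}^N(N+1-b)(1-\mu_b)\le3N.$$

At most $\sqrt N$ indices have $N+1-b\le\sqrt N$. Separating them from the others gives $\sum_b(1-\mu_b)\le4\sqrt N$. So greedy uses at most $4m\sqrt N$ leaf edges in expectation.

Each leaf edge weighs at most $\bar w$. Almost surely, each core edge $ij$ weighs at most $(W(x_i)+W(x_j))/2$. Summing proves the bound on $\mathbb E[\hat f]$. ∎

## Appendix G: Proof of Theorem 2

**Lower bound.** Write $M=M(G)$. For an edge $e$, let $G-e$ denote deletion of that edge. Let $\theta_e$ be the largest weight of an edge of $M(G-e)$ meeting $e$, or 0 if there is none. Then $\theta_e$ is independent of $w_e$. By Lemma 1(a), $e\in M$ exactly when $w_e>\theta_e$.

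Give each end $i$ of each $e\in M$ the value $y_i=\max\{w_e/2,\theta_e\}$, and give free users 0. We claim that $y_i+y_j\ge w_{ij}$ for every edge $ij$.

This is clear if $ij\in M$, or if both ends lie in heavier edges of $M$. Otherwise exactly one end, say $i$, lies in a heavier edge $e=ik\in M$. Let $H$ consist of the edges of weight at least $w_{ij}$. If $\theta_e<w_{ij}$, then $i$ and $k$ are free in $M(H-e)$. Lemma 1(b) gives
$$M(H-e)=M(H-\{i,k\})=M(H)\setminus\{e\}.$$
This leaves both ends of $ij$ free, contradicting maximality. So $\theta_e\ge w_{ij}$, and the claim holds.

It follows that
$$f^\star\le\sum_e\max\{w_e,2\theta_e\}\mathbf 1\{w_e>\theta_e\},\qquad \hat f=\sum_ew_e\mathbf 1\{w_e>\theta_e\}.$$
Conditioning each term on $\theta_e$ proves the first inequality of the theorem, since the two terms agree when $\theta_e=0$. The second follows from $\max\{w,2\theta\}\le w+\theta$ for $w>\theta$. In particular, $\lambda>1$ gives an infimum above $1/2$.

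**Tightness when $\lambda=1$.** We adapt the example of [4]. Fix an integer $K\ge2$. Choose $\theta>0$ with $p=\Pr(w>\theta)>0$ and $\mathbb E(w-\theta)^+\le K^{-3}\theta p$.

Let $L=\lceil K/p\rceil$ and $n=KL$. Take a clique on $n$ users and attach $L$ leaves to each. Then $\mathbb E[f^\star]\ge n\theta(1-e^{-K})$.

Greedy accepts a uniformly random available edge at each step. When $j$ clique users are free, this is a leaf edge with probability $2L/(2L+j-1)$. Each $j$ occurs at most once, so the expected number of leaf edges is at most $2L\ln(1+K)$. Thus $\mathbb E|M|\le n/2+L\ln(1+K)$.

The network has at most $n^2$ edges, and $np\le2K^2$. Therefore
$$\mathbb E[\hat f]\le\theta\,\mathbb E|M|+n^2\,\mathbb E(w-\theta)^+\le n\theta\Big(\frac12+\frac{\ln(1+K)+2}{K}\Big).$$
Letting $K\to\infty$ gives $\inf_GPR(G)=1/2$. ∎
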